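\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\normal}{\mathcal{N}}
\newcommand{\Mu}{\mathrm{M}}
\newcommand{\Tau}{\mathrm{T}}
\newcommand{\hB}{\widehat{B}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\cto}{\stackrel{c}{\to}}
\DeclareMathOperator{\dv}{div}

\title{State Evolution for the Matrix GLM via Integration by Parts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the state evolution theorem of Tan and
Venkataramanan for approximate message passing (AMP) in a matrix generalized linear
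model. It rests on two facts. First, for a Gaussian matrix $X$ and any suitably
Lipschitz $u(X)$, the product $Xu$ minus a divergence has a Gaussian empirical
distribution. Second, when $u$ is an AMP iterate, this divergence is asymptotically the
memory term. The second fact is a statement about traces, which we prove for all
possible denoiser Jacobians at once: the traces concentrate at speed $n^2$, while the
Jacobians have only $O(n)$ entries. The proof does not condition on past iterates,
track covariances across iterations, or invert any matrix. It gives the full
conclusion, namely complete convergence uniformly over pseudo-Lipschitz functions of
order $r\ge2$, with empirical memory coefficients. Several of the original hypotheses
turn out to be unnecessary. One of them, almost-everywhere continuity of the Jacobians,
must be understood with respect to the limiting laws; we show that the theorem is
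otherwise false in degenerate cases.
\end{abstract}

\noindent\textbf{Keywords:} Approximate Message Passing, State Evolution, Mixed
Regression, Stein's Lemma, Concentration of Measure

\section{Introduction}

We study the matrix generalized linear model (GLM) of \citet{TV}, in which an unknown
$B\in\R^{p\times L}$ is observed through
\begin{equation}\label{eq:model}
  Y_i=q(B^\top X_i,\Psi_i),\qquad i\in[n].
\end{equation}
The features $X_i\in\R^p$ and the function $q$ are known, and the variables
$\Psi_i\in\R^{L_\Psi}$ are hidden. Mixed linear regression, max-affine regression and
mixture-of-experts all have this form.

\subsection{Approximate Message Passing}

An AMP algorithm \citep{DMM,Ran} multiplies by the design matrix and its transpose in
turn, applying a row-wise denoiser in between. Since the matrix is reused, these
products need not look Gaussian. Subtracting a memory term repairs this, and a
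deterministic recursion, called state evolution, then gives the limiting laws of the
iterates. The main theorem of \citet[Theorem~1]{TV} asserts this for
\eqref{eq:model}. Its proof is a change of variables followed by an appeal to the
general theorem of \citet{JM}, in the form described by \citet[Section~6.7]{FVRS}. The
difficulty lies in that general theorem.

\subsection{Main Contributions}

We prove the result (Theorem~\ref{thm:main}) without using any theorem about AMP. The
tools are Gaussian integration by parts, the Poincar\'e and concentration inequalities,
and the usual bound on the norm of a Gaussian matrix. The induction hypothesis is the
convergence being proved, with no auxiliary claims attached. Singular covariances need
no separate treatment, and neither do rectangular designs or matrix-valued iterates.
The hypotheses are compared with the original ones after the statement of the theorem.

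\paragraph{Technical Ideas.}
For an array $u=u(X)$, let
$(\dv u)_i=\frac1n\sum_j\partial u_j/\partial X_{ij}$. An AMP step splits as
\[
  Xu-\text{memory term}=(Xu-\dv u)+(\dv u-\text{memory term}).
\]
The first bracket is asymptotically Gaussian, whatever algorithm produced $u$
(Lemma~\ref{lem:gauss}). By the chain rule, $\dv u$ is essentially a combination of
earlier iterates. Its coefficients are traces of polynomials in $X$, $X^\top$ and the
block-diagonal matrices $D_s$ of denoiser Jacobians (Lemma~\ref{lem:chain}). The most
recent iterate contributes the memory term, so it remains to show that the other traces
vanish.

The apparent obstacle is that $D_s$ depends on $X$ in a complicated way. The main
observation of this paper is that this dependence can be ignored. For fixed $D_s$, one
integration by parts shows that the traces have vanishing mean, and they deviate from
it with probability $e^{-cn^2}$. A net of the possible $D_s$ has only $e^{O(n)}$
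points. So the traces vanish for all $D_s$ simultaneously (Lemma~\ref{lem:trace}).

\subsection{Other related work}

\paragraph{Conditioning and coupling.}
The standard proof conditions the matrix on all earlier iterates
\citep{Bol,BM,JM,FVRS}. It follows their joint law and inverts their Gram matrices,
which must be shown to be nonsingular or be perturbed until they are \citep{BMN}. The
simplest self-contained treatment we know is the coupling of \citet{Ree}, which also
gives finite-sample bounds for non-separable denoisers. It orthogonalizes the history,
builds a Gaussian process along it, and controls the error through the Cholesky factor
of the covariance across all iterations, assumed positive definite. It is stated for
symmetric matrices, vector iterates and deterministic memory coefficients. To reach
Theorem~\ref{thm:main} from there, one must also remove these restrictions and positive
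definiteness, in the $r$-Wasserstein metric. Our argument has no orthogonalization and
no comparison process, and covariances across iterations never appear.

\paragraph{Other methods.}
The closest earlier proof is the leave-one-out analysis of \citet{BHX}. The reduction
of state evolution to vanishing traces, and the use of inductive integration by parts
on those traces, appear there. They work with the actual, random $D_s$, first for twice
differentiable denoisers. Their argument is much longer, and yields entrywise
finite-sample results that we do not obtain. The net argument replaces their trace
analysis, and Lemma~\ref{lem:gauss} replaces their leave-one-out iterates. Proofs by the
moment method \citep{BLM,JP} use polynomial denoisers and combinatorial expansions.

\paragraph{Sources of the ingredients.}
The approximation of $\langle a,V(a)\rangle-\dv V(a)$ by a linear function of a
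Gaussian vector $a$ is due to \citet{BZ21,BZ23}; Lemma~\ref{lem:gauss} applies it to
groups of rows. \citet{BT} differentiate iterative algorithms with respect to the design
in order to debias them, and Lemma~\ref{lem:chain} is a computation of that kind.
\citet{Cha} used Stein's method for local fields in spin glasses. Asymptotic freeness of
a Gaussian matrix from diagonal matrices computed from it was proved by \citet{Yang},
as a consequence of a theorem of state evolution type. Playing concentration at speed
$n^2$ against a smaller covering number is a known device in free probability; see, for
example, \citet{JK}. We have not seen it used to prove state evolution.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation.}
For an $N\times d$ array $x$, we write $x_i\in\R^d$ for row $i$ and $\nu(x)$ for the
empirical distribution of the rows. The norm $\|\cdot\|$ is Euclidean or Frobenius, and
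$\|\cdot\|_\op$ is the operator norm. We fix $r\in[2,\infty)$ and put
$\|x\|_{(r)}=(\frac1N\sum_i\|x_i\|^r)^{1/r}$. Positive constants $c,K$ do not depend on
$n$, and $\Pi$ stands for a bound of the form $K(1+\|X\|_\op)^K$. All three may change
from line to line.

\paragraph{Complete convergence.}
We write $\xi_n\cto\xi$ if $\sum_n\P(\|\xi_n-\xi\|>\varepsilon)<\infty$ for every
$\varepsilon>0$, where $\xi$ is deterministic. By the Borel--Cantelli lemmas, this
implies almost sure convergence under every coupling of the $\xi_n$, and it follows from
almost sure convergence when the $\xi_n$ are independent.

\paragraph{Wasserstein distances.}
Let $d_r$ be the $r$-Wasserstein distance. Matching rows gives
\begin{equation}\label{eq:match}
  d_r\big(\nu(x,w),\nu(x',w)\big)\le\|x-x'\|_{(r)}\le N^{-1/r}\|x-x'\|.
\end{equation}
Convergence in $d_r$ amounts to weak convergence together with uniform integrability of
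$\|\cdot\|^r$ \citep[Theorem~7.12]{Vil}. On a product of two Euclidean spaces it can
therefore be checked on countably many bounded Lipschitz functions and the two marginal
$r$th moments. It implies convergence of the integrals of continuous functions that are
$O(1+\|\cdot\|^r)$, and of bounded Borel functions that are almost surely continuous
under the limit. Passing to subsequences, the same statements hold for convergence in
probability.

\paragraph{Gaussian facts.}
Let $a\sim\normal(0,I/n)$ in any finite dimension. Let the function $F$ and the vector
field $V$ be $C^1$, with values and derivatives of polynomial growth. Then
\begin{gather}
  \E[a_jF(a)]=\tfrac1n\E[\partial_jF(a)],\qquad
  \operatorname{Var}F(a)\le\tfrac1n\E\|\nabla F(a)\|^2,\label{eq:stein}\\
  \E\Big(\langle a,V(a)\rangle-\tfrac1n\textstyle\sum_j\partial_jV_j(a)\Big)^2
  \le\tfrac1n\E\|V(a)\|^2+\tfrac1{n^2}\E\|\nabla V(a)\|^2.\label{eq:stein2}
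\end{gather}
Line \eqref{eq:stein} consists of Stein's lemma and the Poincar\'e inequality, both also
valid for Lipschitz $F$. Integrating by parts twice gives \eqref{eq:stein2} as an
equality, with $\operatorname{tr}((\nabla V)^2)$ in place of $\|\nabla V\|^2$
\citep{BZ21}.

Let $X\in\R^{n\times p}$ have independent $\normal(0,1/n)$ entries, with
$n/p\to\delta\in(0,\infty)$. Then
$\P(\|X\|_\op>1+\sqrt{p/n}+s)\le e^{-ns^2/2}$ \citep{DS}. Hence each moment of $\Pi$ is
bounded in $n$, and almost surely $X$ eventually lies in the convex set
$\mathcal E=\{\|\cdot\|_\op\le2+\delta^{-1/2}\}$. Let $X^\circ$ be the Frobenius
projection of $X$ onto $\mathcal E$, which is a $1$-Lipschitz function of $X$. If $F$ is
$\ell$-Lipschitz on $\mathcal E$, Gaussian concentration \citep[Theorem~5.6]{BLuM} gives
\begin{equation}\label{eq:conc}
  \P\big(|F(X^\circ)-\E F(X^\circ)|>\varepsilon\big)
  \le2e^{-n\varepsilon^2/(2\ell^2)}.
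\end{equation}

\subsection{Model assumptions}\label{sec:assume}

The design $X$, with rows $X_i$, is as in the last paragraph. It is independent of
$(B,\Psi,\hB^0)$, where $\hB^0\in\R^{p\times L}$ is the initializer. There are random
vectors $\bar B\sim P_{\bar B}$ and $\bar\Psi\sim P_{\bar\Psi}$ with finite $r$th
moments such that $d_r(\nu(B),P_{\bar B})\cto0$ and
$d_r(\nu(\Psi),P_{\bar\Psi})\cto0$.

\section{AMP for the Matrix GLM}

\paragraph{Algorithm.}
With $\hR^{-1}=0$ and denoisers $g_k,f_{k+1}$ applied to each row, the algorithm of
\citet{TV} is, for $k\ge0$,
\begin{equation}\label{eq:amp}
\begin{aligned}
  \Theta^k&=X\hB^k-\hR^{k-1}(F^k)^\top, & \hR^k&=g_k(\Theta^k,Y),\\
  B^{k+1}&=X^\top\hR^k-\hB^k(C^k)^\top, & \hB^{k+1}&=f_{k+1}(B^{k+1}).
\end{aligned}
\end{equation}
All these iterates have $L$ columns, and
\[
  C^k=\frac1n\sum_{i=1}^ng_k'(\Theta^k_i,Y_i),\qquad
  F^{k+1}=\frac1n\sum_{j=1}^pf_{k+1}'(B^{k+1}_j).
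\]
As usual \citep[Section~2.1]{FVRS}, a prime denotes a bounded Borel function equal to the
Jacobian in the first argument wherever that exists. We also set $\Theta=XB$.

\paragraph{State evolution.}
Define
\[
  h_k(z,z',w)=g_k(z',q(z,w)),\qquad \chi_k(z,z',w)=g_k'(z',q(z,w)),
\]
so that $\chi_k$ is the Jacobian of $h_k$ in $z'$. Given
$\Sigma^k\in\R^{2L\times2L}$, let $(Z,Z^k)\sim\normal(0,\Sigma^k)$ be independent of
$\bar\Psi$. Evaluating at $(Z,Z^k,\bar\Psi)$, where the Jacobian $\partial_zh_k$ is
understood to exist almost surely, put
\[
  \Mu_B^{k+1}=\E[\partial_zh_k],\qquad \Tau_B^{k+1}=\E[h_kh_k^\top].
\]
Then, with $G_B^{k+1}\sim\normal(0,\Tau_B^{k+1})$ independent of $\bar B$, put
\[
  \bar B^{k+1}=\Mu_B^{k+1}\bar B+G_B^{k+1},\qquad
  \Sigma^{k+1}=\frac1\delta\,\E\left[
  \begin{pmatrix}\bar B\\f_{k+1}(\bar B^{k+1})\end{pmatrix}
  \begin{pmatrix}\bar B\\f_{k+1}(\bar B^{k+1})\end{pmatrix}^{\!\top}\right].
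\]
Gaussian regression gives $Z^k=\Mu_\Theta^kZ+G_\Theta^k$, with
$G_\Theta^k\sim\normal(0,\Tau_\Theta^k)$ independent of $(Z,\bar\Psi)$. In terms of the
$L\times L$ blocks of $\Sigma^k$, we have
$\Mu_\Theta^k=\Sigma^k_{(21)}(\Sigma^k_{(11)})^{-1}$ and
$\Tau_\Theta^k=\Sigma^k_{(22)}-\Mu_\Theta^k\Sigma^k_{(12)}$, with a pseudoinverse if
necessary.

\paragraph{Main result.}
We make two assumptions.

\smallskip\noindent\textbf{(A1)} We have
$\frac1n(B,\hB^0)^\top(B,\hB^0)\cto\Sigma^0$, and $\|\hB^0\|_{(r)}$ is bounded in the
sense that $\sum_n\P(\|\hB^0\|_{(r)}>K)<\infty$ for some $K$.

\smallskip\noindent\textbf{(A2)} For each $k\ge0$, the functions $f_{k+1}$ and $h_k$ are
Lipschitz. Almost surely, $f_{k+1}'$ is continuous at $\bar B^{k+1}$ and $\chi_k$ is
continuous at $(Z,Z^k,\bar\Psi)$.

\smallskip
Let $\mathrm{PL}_m(r,1)$ consist of the $\phi:\R^m\to\R$ satisfying
$|\phi(x)-\phi(y)|\le(1+\|x\|^{r-1}+\|y\|^{r-1})\|x-y\|$.

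\begin{theorem}\label{thm:main}
Under the assumptions of Section~\ref{sec:assume}, \textup{(A1)} and \textup{(A2)}, the
iterates \eqref{eq:amp} satisfy, for every $k\ge0$,
\begin{align*}
  \sup_{\phi\in\mathrm{PL}_{2L}(r,1)}\Big|\frac1p\sum_{j=1}^p\phi(B_j^{k+1},B_j)
  -\E\,\phi(\Mu_B^{k+1}\bar B+G_B^{k+1},\bar B)\Big|&\cto0,\\
  \sup_{\phi\in\mathrm{PL}_{2L+L_\Psi}(r,1)}\Big|\frac1n\sum_{i=1}^n
  \phi(\Theta_i^k,\Theta_i,\Psi_i)
  -\E\,\phi(\Mu_\Theta^kZ+G_\Theta^k,Z,\bar\Psi)\Big|&\cto0.
\end{align*}
\end{theorem}

\paragraph{Comparison with the original statement.}
The conclusion is that of \citet[Theorem~1]{TV}. We do not need their assumptions that
$\Tau_B^1$ is positive definite, that the denoisers are non-constant, or that the
correlations of $\hB^0$ with functions of $B$ are described by a Lipschitz map $F_0$.

The continuity condition is worded differently. They ask that $f_{k+1}'$ be continuous
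Lebesgue almost everywhere, and that $g_k'$ be almost surely continuous at
$(Z^k,q(Z,\bar\Psi))$. The first implies our condition on $f_{k+1}'$ when
$\Tau_B^{k+1}$ is nonsingular. The second implies our condition on $\chi_k$ when $q$ is
almost surely continuous at $(Z,\bar\Psi)$, as it is in mixed linear and max-affine
regression. If either proviso is dropped, the theorem with the original wording is
false; Appendix~\ref{app:ex} gives a counterexample for each. Condition (A2) is the
corresponding correction, and it places no restriction on the rank of any covariance.

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

Make the problem instances for different $n$ independent, and condition on all the
triples $(B,\Psi,\hB^0)$. We may then assume that these are deterministic, that the
limits in the assumptions are ordinary limits, and that $\|\hB^0\|_{(r)}$ is bounded. It
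suffices to prove almost sure convergence.

\paragraph{One recursion.}
We use the change of variables of \citet{TV}, and number the half-steps by $t\ge0$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c}
 & t=2k & t=2k+1\\\hline
 A_t,\ w^t & X,\ \Psi & X^\top,\ B\\
 u_*^t & (B,\hB^k) & \hR^k\\
 x_*^t & (\Theta,\Theta^k) & B^{k+1}-B(\Mu_B^{k+1})^\top\\
 \varphi_t(x,w) & h_k(x,w) & \big(w,\,f_{k+1}(x+\Mu_B^{k+1}w)\big)\\
 b_t^* & \big[0,\ (F^k)^\top\big]^\top & \big[\Mu_B^{k+1},\ C^k\big]\\
 Q_t & \Sigma^k & \Tau_B^{k+1}\\
 \mu_t & \normal(0,Q_t)\otimes P_{\bar\Psi} & \normal(0,Q_t)\otimes P_{\bar B}
\end{array}
\]
Then \eqref{eq:amp} reads $x_*^t=A_tu_*^t-u_*^{t-1}(b_t^*)^\top$ and
$u_*^{t+1}=\varphi_t(x_*^t,w^t)$, with no memory term at $t=0$. If $N_t$ is the number
of rows of $A_t$, state evolution reads
\begin{equation}\label{eq:se}
  Q_{t+1}=\lim_n\frac{N_t}n\int\varphi_t\varphi_t^\top\,\dd\mu_t .
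\end{equation}
We will show that, for every $t$,
\begin{equation}\label{eq:goal}
  d_r\big(\nu(x_*^t,w^t),\mu_t\big)\to0\quad\text{almost surely.}
\end{equation}
This gives the theorem. Indeed, linear changes of variables preserve convergence in
$d_r$, and by H\"older's inequality
$|\int\phi\,\dd P-\int\phi\,\dd P'|\le Kd_r(P,P')$ for all $\phi\in\mathrm{PL}_m(r,1)$,
where $K$ depends only on a bound for the $r$th moments of $P$ and $P'$.

\paragraph{A differentiable version.}
In order to differentiate in $X$, we freeze the memory coefficients and smooth the
denoisers slightly. Call $b=(b_t)_{t\ge1}$ \emph{admissible} if it is obtained from
$b^*$ by replacing each $C^k$ and $F^k$ with some $L\times L$ matrix. Let $\bar b$ be
the choice
\[
  \bar C^k=\E[\chi_k(Z,Z^k,\bar\Psi)],\qquad \bar F^k=\delta^{-1}\E[f_k'(\bar B^k)].
\]
Let $\varphi_t^n(x,w)=\E\,\varphi_t(x+U/n,w)$ with $U$ standard Gaussian. This function
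is smooth in $x$, has the Lipschitz bound of $\varphi_t$, and is uniformly within $K/n$
of $\varphi_t$. For admissible $b$, define $x^t=x^t(X,b)$ by
\begin{equation}\label{eq:frozen}
  x^t=A_tu^t-u^{t-1}b_t^\top,\qquad u^{t+1}=\varphi_t^n(x^t,w^t),
  \qquad u^{-1}=0,\quad u^0=(B,\hB^0),
\end{equation}
with $b_0=0$. For even $t$, the first $L$ columns of $u^t$ and $x^t$ are still $B$ and
$XB$.

\begin{proposition}\label{prop:frozen}
If $b=b(n)$ is deterministic and admissible, and $b_s\to\bar b_s$ for each $s$, then
$d_r(\nu(x^t,w^t),\mu_t)\to0$ in probability for every $t$.
\end{proposition}

\paragraph{Deduction of \eqref{eq:goal}.}
Fix $t$. Let $X\in\mathcal E$, and let $b=(b_1,\dots,b_t)$ be admissible and within
distance $1$ of $\bar b$. By induction along \eqref{eq:frozen}, the iterates have norm at
most $K\sqrt n$ and are $K\sqrt n$-Lipschitz in $(X,b)$, and undoing the smoothing moves
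them by at most $K/\sqrt n$. By \eqref{eq:match},
\[
  W(b)=d_r\big(\nu(x^t(X^\circ,b),w^t),\mu_t\big)
\]
is $Kn^{1/2-1/r}$-Lipschitz in $(X,b)$. So \eqref{eq:conc} gives
$\P(|W(b)-\E W(b)|>\varepsilon)\le2\exp(-c\varepsilon^2n^{2/r})$. A union bound over a
$1/n$-net of $b$'s, which has at most $n^K$ points, shows that
$\sup_b|W(b)-\E W(b)|\to0$ almost surely. Proposition~\ref{prop:frozen} then forces
$\E W(b(n))\to0$ along every deterministic sequence $b(n)\to\bar b$. Hence, on a single
event of probability one, $W(b(n))\to0$ along \emph{every} sequence $b(n)\to\bar b$.

It follows that \eqref{eq:goal} holds at time $t$ as soon as $b_s^*\to\bar b_s$ almost
surely for $1\le s\le t$. In turn, \eqref{eq:goal} at time $t$ gives
$b_{t+1}^*\to\bar b_{t+1}$, because the Jacobian being averaged is bounded and
$\mu_t$-almost surely continuous by (A2). Induction from $t=0$ completes the proof.
\hfill$\square$

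\subsection{Proof of Proposition \ref{prop:frozen}}

Write $\dd u$ for the derivative of $u=u(X)$ in a direction $H\in\R^{n\times p}$, and
let $H_t=\dd A_t\in\{H,H^\top\}$. When $u$ is to be multiplied by
$A\in\{X,X^\top\}$, we define an array of the same shape as $Au$ by
\[
  (\dv u)_i=\frac1n\sum_j\frac{\partial u_j}{\partial A_{ij}} .
\]
Stein's lemma says that $\E[Au]=\E[\dv u]$. The first of our three lemmas describes the
difference $Au-\dv u$, and has nothing to do with AMP.

\begin{lemma}\label{lem:gauss}
Let $A\in\{X,X^\top\}$ have $N$ rows. Let $u(X)$ be a $C^1$ array with a fixed number of
columns, such that $\|u\|\le\sqrt n\,\Pi$, $\|\dd u\|\le\sqrt n\,\Pi\|H\|$, and
$u^\top u/n$ tends in probability to a deterministic $Q$. Let $w$ be deterministic, with
$N$ rows and $d_r(\nu(w),P)\to0$. Then $y=Au-\dv u$ satisfies
\[
  d_r\big(\nu(y,w),\normal(0,Q)\otimes P\big)\to0\quad\text{in probability.}
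\]
\end{lemma}

\begin{proof}
Split $[N]$ into $\lceil N/m\rceil$ groups $S$ of size at most $m=\lceil\log n\rceil$.
Let $\E_S$ integrate out the rows of $A$ indexed by $S$, and put
\[
  u_S=\E_Su,\qquad \gamma_i=u_S^\top A_i\quad(i\in S),\qquad
  e_S=\frac1{n^2}\sum_{i\in S}\sum_j\E\Big\|\frac{\partial u}{\partial A_{ij}}\Big\|^2 .
\]
The linear map $H\mapsto\dd u$ has rank at most $Kn$ and norm at most $\sqrt n\,\Pi$, so
$\sum_Se_S\le K$. The Poincar\'e inequality gives $\E\|u-u_S\|^2\le ne_S$. For $i\in S$,
apply \eqref{eq:stein2} in the variable $A_i$ to each column of $u-u_S$. Since $u_S$ does
not depend on $A_i$, we get $\E\|y_i-\gamma_i\|^2\le2e_S$. Thus
$\E\|y-\gamma\|^2\le Km$, and by \eqref{eq:match} we may replace $y$ with $\gamma$.

Given the rows outside $S$, the vectors $\gamma_i$, $i\in S$, are independent with law
$\normal(0,Q_S)$, where $Q_S=u_S^\top u_S/n$. Each moment of $Q_S$ is bounded uniformly,
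by Jensen's inequality. If $S$ is the group of a uniformly random index, then
$\E\|u-u_S\|^2/n\le Km/N$, so $Q_S\to Q$ in probability. Let $\psi(x,w)$ be either a
bounded Lipschitz function or $\|x\|^r$, and let $G\sim\normal(0,Q)$. Then, with errors
measured in $L^1$,
\[
  \frac1N\sum_i\psi(\gamma_i,w_i)
  =\frac1N\sum_S\sum_{i\in S}\E_S\psi(\gamma_i,w_i)+O(m^{-1/2})
  =\frac1N\sum_i\E\,\psi(G,w_i)+o(1).
\]
The first step holds because, by conditional independence, the centered sum over each
group has second moment at most $Km$. The second follows from $Q_S\to Q$ and the moment
bounds. The last average tends to the integral of $\psi$ under
$\normal(0,Q)\otimes P$, and the criterion in Section~\ref{sec:prelim} applies.
\end{proof}

To compute divergences, we linearize \eqref{eq:frozen}. A linear map $J$ between arrays
has blocks $J_{ij}$, defined by $(Jx)_i=\sum_jJ_{ij}x_j$. If its input and output have
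the same number of rows, let
\[
  \tau(J)=\frac1n\sum_jJ_{jj},\qquad\text{so that}\qquad
  \|\tau(J)\|\le K\min\big\{\|J\|_\op,\ n^{-1/2}\|J\|\big\}.
\]
Let $\bb_t$ be the map $u\mapsto ub_t^\top$. Let $D_t$ be a block-diagonal map from
arrays shaped like $x^t$ to arrays shaped like $u^{t+1}$. For $s,t\ge0$, define
\begin{equation}\label{eq:J}
  J^{t+1,s}=D_t\big(A_tJ^{t,s}-\bb_tJ^{t-1,s}+\mathbf 1\{t=s\}I\big),
  \qquad J^{-1,s}=J^{0,s}=0 .
\end{equation}
Thus $J^{t,s}=0$ for $t\le s$, and $J^{t,t-1}=D_{t-1}$. When the $D_t$ hold the denoiser
Jacobians, $J^{t,s}$ is the response of $u^t$ to a perturbation of $x^s$. Below, $b_t$
and $\|D_t\|_\op$ are always bounded, so $\|J^{t,s}\|_\op\le\Pi$.

\begin{lemma}\label{lem:chain}
Let $v^t(X)$ be arrays shaped like $u^t$, with $v^{-1}=0$ and $v^0$ constant, such that
\begin{equation}\label{eq:lin}
  \dd v^{t+1}=D_t\big(A_t\,\dd v^t-\bb_t\,\dd v^{t-1}+H_tv^t\big),\qquad t\ge0 .
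\end{equation}
Then $\dd v^t=\sum_{s<t}J^{t,s}H_sv^s$, and the divergence with respect to $A_t$ is
\begin{equation}\label{eq:div}
  \dv v^t=\sum_{s<t,\ t-s\text{ odd}}v^s\,\tau(J^{t,s})^\top+\rho,
  \qquad \|\rho\|\le\frac\Pi n\sum_{s<t}\|v^s\| .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:J}, the stated formula for $\dd v^t$ solves \eqref{eq:lin}. Take $H_t$ to be
the matrix unit at position $(i,j)$. If $t-s$ is odd, then $H_s=H_t^\top$, and row $j$ of
$J^{t,s}H_sv^s$ is $J^{t,s}_{jj}v^s_i$. Summing over $j$ and dividing by $n$ gives the
main term. If $t-s$ is even, then $H_s=H_t$, and that row is $J^{t,s}_{ji}v^s_j$. This
contributes $\frac1n\widetilde Jv^s$, where $\widetilde J_{ij}=J^{t,s}_{ji}$. Fixing a
position within the blocks turns $\widetilde J$ into the transpose of a submatrix of
$J^{t,s}$. There are at most $(2L)^2$ positions, so
$\|\widetilde J\|_\op\le(2L)^2\|J^{t,s}\|_\op\le\Pi$.
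\end{proof}

The term $s=t-1$ in \eqref{eq:div} is $v^{t-1}\tau(D_{t-1})^\top$, which has the form of
the memory term. The next lemma disposes of the others.

\begin{lemma}\label{lem:trace}
Fix $\Lambda>0$. Let $D=(D_l)$ range over all block-diagonal maps with
$\|D_l\|_\op\le\Lambda$, and take $b_l=\tau(D_{l-1})$ for $l\ge1$ in \eqref{eq:J}. If
$t-s\ge3$ is odd, then
\[
  \eta^{t,s}:=\sup_D\|\tau(J^{t,s})\|\to0\quad\text{in probability.}
\]
\end{lemma}

\begin{proof}
There is nothing to prove for $t\le2$. Assume the claim at time $t$, and let
$t+1-s\ge3$ be odd. Fix a deterministic $D$ and an array $\xi$ with $\|\xi\|=1$.
Differentiating \eqref{eq:J} shows that $v^l=J^{l,s}\xi$ satisfies \eqref{eq:lin}. By
Stein's lemma,
\[
  \E[J^{t+1,s}]\xi=D_t\,\E\big[A_tv^t-\bb_tv^{t-1}\big]
  =D_t\,\E\big[\dv v^t-v^{t-1}\tau(D_{t-1})^\top\big].
\]
The subtracted term cancels the most recent term of \eqref{eq:div}. Therefore
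\[
  \sup_D\|\E J^{t+1,s}\|_\op
  \le\E\big[\Pi\,(n^{-1}+\eta^{t,t-3}+\eta^{t,t-5}+\cdots)\big]\to0,
\]
by the induction hypothesis and the bound $\eta^{t,l}\le\Pi$. So
$\E\,\tau(J^{t+1,s})\to0$ uniformly in $D$. Replacing $X$ by $X^\circ$ changes this mean
by at most $\E[\Pi\,\mathbf 1\{X\notin\mathcal E\}]\to0$.

On $\mathcal E$, the map $J^{t+1,s}$ is a fixed polynomial in factors of bounded operator
norm. It is therefore $K$-Lipschitz in $X$ for the Frobenius norms, and $K$-Lipschitz in
$D$ for the operator norms. In particular, $\tau(J^{t+1,s})$ is
$Kn^{-1/2}$-Lipschitz in $X$. By \eqref{eq:conc}, its value at $X^\circ$ differs from its
mean by more than $\varepsilon$ with probability at most $Ke^{-c\varepsilon^2n^2}$. The
tuples $(D_0,\dots,D_t)$ form a ball in a normed space of dimension at most $Kn$, which
has an $\varepsilon$-net of at most $(1+2\Lambda/\varepsilon)^{Kn}$ points. A union
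bound gives $\P(\eta^{t+1,s}>K\varepsilon)\to0$ for every $\varepsilon>0$.
\end{proof}

\paragraph{The induction.}
We now prove the proposition at time $t\ge0$, assuming it at all earlier times. Limits
are in probability. Let $D_s$ have diagonal blocks
$\partial_x\varphi_s^n(x_i^s,w_i^s)$, so that the $u^s$ satisfy \eqref{eq:lin}. We have
$\|u^s\|\le\sqrt n\,\Pi$, and hence $\|\dd u^t\|\le\sqrt n\,\Pi\|H\|$ by
Lemma~\ref{lem:chain}. By (A1) for $s=0$, and by the induction hypothesis and
\eqref{eq:se} for $1\le s\le t$,
\begin{equation}\label{eq:u}
  \|u^s\|_{(r)}=O_P(1),\qquad (u^s)^\top u^s/n\to Q_s .
\end{equation}
Lemma~\ref{lem:gauss} now shows that $y=A_tu^t-\dv u^t$ satisfies
$d_r(\nu(y,w^t),\mu_t)\to0$. It remains to show that $\|x^t-y\|_{(r)}\to0$. For $t=0$ we
have $x^0=y$, so let $t\ge1$.

Averaging a smoothed Jacobian over $\nu(x^{s-1},w^{s-1})$ is the same as averaging the
original one after adding $U/n$ to the first argument, which does not change the weak
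limit. So the induction hypothesis and (A2) give, for $1\le s\le t$,
\begin{equation}\label{eq:coef}
  \tau(D_{s-1})-b_s=
  \begin{cases}o_P(1),&s\text{ even},\\
  [\Delta_s,\ 0]+o_P(1),&s\text{ odd}.\end{cases}
\end{equation}
Here $\Delta_s$ is a bounded random $L\times L$ matrix. It appears because no continuity
is assumed of $\partial_zh_k$.

The matrices $\Delta_s$ have no effect on \eqref{eq:J}. Indeed, for odd $s$, the map
$\bb_s$ acts there on zero or on an output of $D_{s-2}$, and the first $L$ columns of such
an output vanish. Hence each $J^{t,s}$ is within $o_P(1)$, in operator norm, of the map
in Lemma~\ref{lem:trace} with the same $D$. That lemma is uniform in $D$, so it applies to
our random $D$. Combining it with \eqref{eq:div} and \eqref{eq:u}, we obtain
\begin{equation}\label{eq:decomp}
  x^t-y=\dv u^t-u^{t-1}b_t^\top=u^{t-1}\big(\tau(D_{t-1})-b_t\big)^\top+\rho',
  \qquad\|\rho'\|_{(r)}\to0 .
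\end{equation}
For even $t$, \eqref{eq:u} and \eqref{eq:coef} finish the step.

For $t=2k+1$, they give $\|x^t-y-B\Delta_t^\top\|_{(r)}\to0$, and we eliminate
$B\Delta_t^\top$ by taking inner products with $B$. Since $\mu_t$ is a product measure
with a centered first factor, $B^\top y/n\to0$. By the induction hypothesis,
\begin{equation}\label{eq:orth}
  \frac{B^\top x^t}n=\frac{(XB)^\top u^t}n-\frac{B^\top u^{t-1}}n\,b_t^\top
  \to\E[Zh_k^\top]-\Sigma^k_{(11)}(\Mu_B^{k+1})^\top-\Sigma^k_{(12)}(\bar C^k)^\top=0 .
\end{equation}
The last equality is Stein's lemma for the Lipschitz function
$a\mapsto h_k((\Sigma^k)^{1/2}a,w)$ of a standard Gaussian vector. The chain rule is valid
here even if $\Sigma^k$ is singular, because $h_k$ is differentiable in $(z,z')$ wherever
$\partial_zh_k$ exists and the other partial Jacobian $\chi_k$ is continuous.

It follows that $B^\top B\Delta_t^\top/n\to0$, and so $\|B\Delta_t^\top\|^2/n\to0$.
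Finally, for any $R>0$,
\[
  \|B\Delta_t^\top\|_{(r)}^r\le KR^{r-2}\,\frac{\|B\Delta_t^\top\|^2}{p}
  +\frac Kp\sum_j\|B_j\|^r\,\mathbf 1\{\|B_j\|>R\}.
\]
Let $n\to\infty$ and then $R\to\infty$. Since $\nu(B)$ converges in $d_r$, the right side
vanishes. Thus $\|x^t-y\|_{(r)}\to0$, which completes the induction. \hfill$\square$

\appendix
\section{The Continuity Condition}\label{app:ex}

The two examples below satisfy the hypotheses of \citet[Theorem~1]{TV} as worded there,
and violate its conclusion. In both, $L=r=2$, $n=p$, the rows of $B$ are independent
$\normal(0,I_2)$, and $\hB^0$ is the all-ones matrix, so that $F_0\equiv(1,1)^\top$. A
Jacobian is set to zero where it does not exist, as that paper does for soft
thresholding. Denoisers not specified play no role. Both examples use the familiar
failure of the chain rule along a kink, which is also discussed by \citet{BT}.

\paragraph{A singular $\Tau_B^2$.}
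Take $\Psi=0$, $q(z,w)=z$, and
\[
  g_0(z',y)=y,\quad f_1(s)=s,\quad g_1(z',y)=(y_1,y_1)^\top,\quad
  f_2(s)=(\max\{s_1,s_2\},0)^\top .
\]
Then $\Tau_B^1=I_2$, and $f_2'$ is continuous off the diagonal. Let $\beta$ be the first
column of $B$. Both columns of $B^2$ equal $X^\top X\beta$, so $F^2=0$, and the first
column of $\Theta^2$ is $XX^\top X\beta$. Its mean square is
$\beta^\top(X^\top X)^3\beta/n$, which tends to the third Marchenko--Pastur moment, $5$.
State evolution predicts $\E(\bar B_1+G)^2=2$, where $G\sim\normal(0,1)$ is independent
of $\bar B$.

\paragraph{A discontinuous $q$.}
Take $\Psi_i=1/n$, so that $\bar\Psi=0$. Let $q(z,w)=(z,w,\mathbf 1\{w\ne0\})$ and
\[
  g_0\big(z',(z,w,e)\big)
  =z+z'+\mathbf 1\{e>\tfrac12\}\min\{|w|,|z_1'-z_2'|\}\,(1,1)^\top .
\]
Then $h_0=z+z'+\min\{|w|,|z_1'-z_2'|\}(1,1)^\top$ is Lipschitz, $\Tau_B^1\succeq I_2$, and
$g_0'=I_2$ in a neighborhood of $(Z^0,q(Z,0))$. However, each $\Theta_i^0$ has two equal
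coordinates and each $Y_i$ has $e=1$, so $C^0=0$. Hence $B^1=X^\top X(B+\hB^0)$, whose
column averages tend to $1$. State evolution predicts $0$.

\end{document}
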